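\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\pen}{pen}
\newcommand{\bX}{\bm X}
\newcommand{\Ebar}{\overline E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{slem}{Lemma}
\renewcommand{\theslem}{S.\arabic{slem}}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{A short proof of uniform inference for high-dimensional
regression with a possible threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Li and Yan (2024) show that a studentized debiased threshold
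Lasso estimator is asymptotically standard normal, uniformly over models
with no threshold and models with an identified one. This paper gives a
short, self-contained proof. Given the design, the estimated threshold
picks one of at most $n+2$ fixed vectors of debiasing weights. It is
therefore enough to compare these vectors in mean square with one
reference vector, and H\"older's inequality does this. The proof needs no
estimation rate for the precision matrix, no continuity of that matrix in
the threshold, and no iterative refinement of the Lasso bounds. It also
weakens the assumptions. In particular, the permitted sparsity rises from
order $n^{1/4}$ to order $n^{1/2}$, up to logarithms.
\end{abstract}

\noindent\textit{Keywords:} Debiased Lasso, Threshold regression, Maximal
inequality, Uniform inference.

\noindent\textit{JEL classification:} C12, C24, C55.

\section{Introduction}

Threshold regression lets the data decide where one economic regime ends
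and another begins \citep{hansen2000}. Confidence intervals for the slopes
must then allow for a sample split that was chosen from the same
observations. They must also allow for the possibility that there is only
one regime, in which case the split estimates nothing.

\citet{ly2024} treat both problems in the model
\begin{equation}\label{model}
 Y_i=X_i'\beta_0+X_i'\delta_0\ind\{Q_i<\tau_0\}+U_i,\qquad i=1,\ldots,n,
\end{equation}
where the dimension $p$ of $X_i$ may exceed $n$ and
$\alpha_0=(\beta_0',\delta_0')'$ is sparse. They add an anchoring penalty
to the threshold Lasso of \citet{lee2016} and debias it by nodewise
regression. Their main result, Theorem~3, gives one normal approximation
that is valid both when $\delta_0=0$ and when $\tau_0$ is identified. Its
proof, the only one we know, uses twenty-two appendix lemmas. It iterates
between coefficient and threshold bounds, estimates rows of the precision
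matrix uniformly in the threshold, shows that these rows vary continuously,
and establishes stochastic equicontinuity of the score.

We prove the whole theorem without these four steps. The main observation
is that the debiased estimator is, up to a small bias, a weighted sum of
the errors, and that the weights depend on the errors only through the
choice among $n+2$ candidate thresholds. Conditionally on the design, a
union bound pays for this choice with a factor $\sqrt{\log n}$. The weights
thus need only be close to their population counterparts in mean square.
For this it suffices to have an $\ell_1$ bound on the nodewise Lasso and
its first-order conditions. The same comparison proves that the variance
estimator is consistent.

Two further devices shorten the supporting work. The H\'ajek--R\'enyi
inequality shows that the noise from misclassified observations is
negligible next to the identification margin, so the Lasso rates follow by
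absorbing one term. Rounding each threshold to a deterministic grid point
with the same sample split reduces the uniform concentration bounds to
finite maxima. The only probabilistic results that we import, beyond
elementary ones, are the inequalities of Bernstein and H\'ajek--R\'enyi and
Lyapunov's central limit theorem.

The ingredients have precedents. The estimator, the form of the
assumptions, the basic inequality and the preliminary localization of the
threshold are those of \citet{ly2024}, who build on \citet{lee2016} and
\citet{bickel2009}. Li and Yan also use a fine grid with identical sample
splits in analyzing their threshold-effect test, and their time-series
appendix contains an absorption argument for bounded $|\delta_0|_2$.
Debiasing goes back to \citet{zhang2014}, \citet{geer2014} and
\citet{javanmard2014}, all of whom exploit that the weights are functions
of the design. \citet{caner2018} allow heteroskedasticity and growing
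contrasts. Controlling a debiasing direction through a quadratic form by
$\ell_1$--$\ell_\infty$ duality appears in \citet{geer2019}, and
mean-square convergence of the weights is central to \citet{cns2022}. The
use of the H\'ajek--R\'enyi inequality for break dates follows
\citet{bai1994}. In a related change-point problem, \citet{cho2024} handle
the estimated break by sample splitting. Our contribution is to combine the
conditional union bound with the mean-square comparison, which covers the
full-sample estimator directly.

Section~\ref{sec:lasso} defines the threshold Lasso and states its rates.
Section~\ref{sec:inference} states the main theorem and checks that it
contains the result of Li and Yan. Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

\subsection*{Notation}

We write $|a|_q$ for the $\ell_q$ norm, $|a|_0$ for the number of nonzero
entries, $a^{(j)}$ for the $j$th entry, and $a_J$ for $a$ with the entries
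outside $J$ set to zero. For a matrix, $\|\cdot\|_\infty$ is the largest
absolute entry. Let $P_nZ_i=n^{-1}\sum_iZ_i$,
$\Ebar Z_i=n^{-1}\sum_iEZ_i$ and $\|a\|_n^2=P_na_i^2$. Products of
$n$-vectors are taken entrywise. Put
\[
 \ell_n=\log(2pn),\qquad b_n=\sqrt{\ell_n/n}.
\]
The \emph{design} is $\mathcal D=\{(X_i,Q_i)\}_{i\le n}$.

The assumptions are imposed on a class $\mathcal P_n$ of distributions,
with common constants and with limits holding uniformly. The class may
contain distributions with $\delta_0=0$ and with $\delta_0\ne0$. We write
$x_n\lesssim y_n$ if $x_n\le Cy_n$ for large $n$, where $C$ depends only on
the constants in the assumptions and the tuning constants.

\section{The Anchored Threshold Lasso and Its Rates}\label{sec:lasso}

\subsection{Estimation}

Let $\bX_i(\tau)=(X_i',X_i'\ind\{Q_i<\tau\})'$, let $\bX(\tau)$ be the
matrix with rows $\bX_i(\tau)'$, and let $\bm D(\tau)$ be the diagonal
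matrix of the $\|\cdot\|_n$ norms of its columns. Fix
$\mathbb T=[t_0,t_1]\subset(0,1)$, an anchor $\tau_\ast\in(t_0,t_1)$, and
$\mathcal B=[-C_1,C_1]^{2p}$. The candidate thresholds are
$\mathbb T_n=(\{Q_1,\ldots,Q_n\}\cap\mathbb T)\cup\{\tau_\ast,t_1\}$, and
\begin{equation}\label{lasso}
 (\wh\alpha,\wh\tau)\in\argmin_{\alpha\in\mathcal B,\ \tau\in\mathbb T_n}
 \left\{\|Y-\bX(\tau)\alpha\|_n^2+\lambda_n|\bm D(\tau)\alpha|_1
 +\rho_n|\tau-\tau_\ast|\right\}.
\end{equation}
Here $\lambda_n=Ab_n$ and $\rho_n=c_\rho\lambda_n$ for constants
$A,c_\rho>0$.

Define the reference point $t=\tau_\ast$ if $\delta_0=0$ and $t=\tau_0$
otherwise. In both cases $Y=f_0+U$ with $f_0=\bX(t)\alpha_0$. Write
$\wh f=\bX(\wh\tau)\wh\alpha$, and let
$r(\tau)=\{\bX(\tau)-\bX(t)\}\alpha_0$ be the error from splitting the
sample at $\tau$. Then
\begin{equation}\label{fit}
 \wh f-f_0=\bX(\wh\tau)(\wh\alpha-\alpha_0)+r(\wh\tau).
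\end{equation}
The sample Gram matrices are
$\wh{\bm\Sigma}(\tau)=P_n\bX_i(\tau)\bX_i(\tau)'$ and
\[
 \wh{\bm M}(\tau)=P_nX_iX_i'\ind\{Q_i<\tau\},\qquad
 \wh{\bm N}(\tau)=P_nX_iX_i'\ind\{Q_i\ge\tau\}.
\]
Their expectations at a fixed $\tau$ are $\bm\Sigma(\tau)$, $\bm M(\tau)$
and $\bm N(\tau)$.

\subsection{Oracle Inequalities}

\begin{assm}\label{as:basic}
The triples $(X_i,Q_i,U_i)$ are independent, and for all $i$ and $j$:

\noindent(i) $\alpha_0\in\mathcal B$ and $|\alpha_0|_0\le s_0$, where
$s_0\ge1$ and $s_0b_n\to0$.

\noindent(ii) $Q_i\sim\mathrm{Unif}[0,1]$ and $\tau_0\in\mathbb T$.

\noindent(iii) $E|X_i^{(j)}|^4\le C_2$ and $\bm M_{jj}(t_0)\ge C_3>0$.

\noindent(iv) $E[U_i\mid X_i,Q_i]=0$ and $E[U_i^2\mid X_i,Q_i]\le C_U$.

\noindent(v) $E\max_{i,j}\{|X_i^{(j)}|^2+|X_i^{(j)}U_i|\}\le C/b_n$.
\end{assm}

The next two assumptions are needed only on certain neighborhoods, which we
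specify to allow an exact comparison with \citet{ly2024}. Fix
$\mu\in(0,1)$ and $\mu_1,C_4,C_I>0$, and set
\begin{gather*}
 \overline D=(C_2^{1/2}+\mu_1\lambda_n)^{1/2},\qquad
 \underline D=(C_3-\mu_1\lambda_n)^{1/2},\qquad
 B_n=6C_1\overline Ds_0\lambda_n+\rho_n(t_1-t_0),\\
 c_\alpha=\frac{B_n}{(1-\mu)\lambda_n\underline D},\qquad
 \eta^\ast=b_n^2+\frac{B_n+C_I\lambda_nc_\alpha}{C_4}.
\end{gather*}
Let $\mathbb S=\mathbb T$ if $\delta_0=0$, and
$\mathbb S=\{\tau\in\mathbb T:|\tau-\tau_0|\le\eta^\ast\}$ otherwise.

\begin{assm}[Identification and local design]\label{as:ident}
If $\delta_0\ne0$, the following hold with probability tending to one.

\noindent(i) For all $\tau\in\mathbb T$ and all $\alpha\in\mathcal B$ with
$|\alpha-\alpha_0|_1\le c_\alpha$,
\[
 \|\bX(\tau)\alpha-f_0\|_n^2\ge C_4|\tau-\tau_0|
 -C_I\lambda_n|\alpha-\alpha_0|_1-C_4b_n^2 .
\]
(ii) For all $\tau\in\mathbb S$ and $j\le p$,
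\[
 P_n\bigl\{(X_i^{(j)})^2+(X_i'\delta_0)^2\bigr\}
 \bigl|\ind\{Q_i<\tau\}-\ind\{Q_i<\tau_0\}\bigr|
 \le C_5(|\tau-\tau_0|\vee b_n^2).
\]
\end{assm}

\begin{assm}[Restricted eigenvalue]\label{as:re}
There are constants $\kappa>0$ and
$c_0>\frac{2+\mu}{1-\mu}C_2^{1/4}C_3^{-1/2}$ such that
$v'\bm\Sigma(\tau)v\ge\kappa^2|v_J|_2^2$ whenever $\tau\in\mathbb S$,
$|J|\le s_0$ and $|v_{J^c}|_1\le c_0|v_J|_1$.
\end{assm}

\begin{thm}\label{thm:rates}
Let Assumptions~\ref{as:basic}--\ref{as:re} hold and let $A$ be large
enough. With probability tending to one uniformly over $\mathcal P_n$,
\begin{gather*}
 \|\wh f-f_0\|_n^2\lesssim s_0b_n^2,\qquad
 |\wh\alpha-\alpha_0|_1\lesssim s_0b_n,\qquad
 |\bX(\wh\tau)'r(\wh\tau)/n|_\infty\lesssim s_0b_n^2,\\
 |\wh\tau-t|\lesssim
 \begin{cases}s_0b_n,&\delta_0=0,\\ s_0b_n^2,&\delta_0\ne0.\end{cases}
\end{gather*}
\end{thm}

Theorem~\ref{thm:rates} recovers the rates in Theorems~1 and~2 of
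\citet{ly2024}. We do not track their numerical constants, which play no
part in inference.

\section{The Debiased Estimator and Uniform Inference}\label{sec:inference}

\subsection{The Debiased Estimator}\label{sec:debias}

Let $\lambda_{\rm node}=A_{\rm node}b_n$. For $j\le p$, the nodewise Lasso
in the lower regime is
\begin{equation}\label{node}
 \wh\gamma_j(\tau)\in\argmin_{\gamma\in\mathbb R^p:\ \gamma^{(j)}=1}
 \bigl\{\gamma'\wh{\bm M}(\tau)\gamma+\pen(\gamma)\bigr\},\qquad
 \pen(\gamma)=\lambda_{\rm node}\sum_{l\ne j}
 \wh{\bm M}_{ll}(\tau)^{1/2}|\gamma^{(l)}|.
\end{equation}
The entries $l\ne j$ of $\wh\gamma_j$ are the usual nodewise coefficients
with their signs reversed. Put
$\wh z_j^2=\wh\gamma_j'\wh{\bm M}\wh\gamma_j+\frac12\pen(\wh\gamma_j)$, and
let $\wh{\bm A}(\tau)$ have $j$th row $\wh\gamma_j'/\wh z_j^2$, or zero if
$\wh z_j^2=0$. Define $\wh{\bm B}(\tau)$ from $\wh{\bm N}(\tau)$ in the
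same way. The debiased estimator is
\begin{equation}\label{debias}
 \widetilde a=\wh\alpha+\wh{\bm\Theta}(\wh\tau)\bX(\wh\tau)'\wh U/n,\qquad
 \wh{\bm\Theta}=\begin{pmatrix}\wh{\bm B}&-\wh{\bm B}\\
 -\wh{\bm B}&\wh{\bm A}+\wh{\bm B}\end{pmatrix},\qquad \wh U=Y-\wh f .
\end{equation}
The population inverse $\bm\Theta(\tau)=\bm\Sigma(\tau)^{-1}$ has the same
block form, with $\bm A=\bm M^{-1}$ and $\bm B=\bm N^{-1}$.

Fix a deterministic contrast $g=(g_1',g_2')'$, with
$g_1,g_2\in\mathbb R^p$, $|g|_2=1$, support $H$, and $h=|H|$. Let
$H_A=\{j\le p:j+p\in H\}$ and $H_B=H_A\cup\{j\le p:j\in H\}$. Let $\bar s$
be the largest number of nonzero entries in row $j$ of $\bm\Theta(\tau)$,
over $j\in H$ and $\tau\in\mathbb T$. Our bounds are expressed through
\[
 L=\sqrt{h\bar s},\qquad \epsilon_n=L^2s_0b_n .
\]
The estimated and population debiasing directions and weights are
\[
 \wh w(\tau)=\wh{\bm\Theta}(\tau)'g,\qquad w(\tau)=\bm\Theta(\tau)g,\qquad
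 \wh\xi(\tau)=\bX(\tau)\wh w(\tau),\qquad \xi=\bX(t)w(t).
\]

Let $\gamma_j(\tau)=\bm A(\tau)e_j/\bm A_{jj}(\tau)$, where $e_j$ is the
$j$th coordinate vector. The population nodewise residual in the lower
regime is $\upsilon_i^{(j)}(\tau)=X_i'\gamma_j(\tau)\ind\{Q_i<\tau\}$.

\begin{assm}\label{as:node}
We have $\bar sb_n\to0$. The following hold, as do their upper-regime
versions with $\bm N$ and $H_B$ in place of $\bm M$ and $H_A$.

\noindent(i) For all $\tau\in\mathbb T$, $\bm M(\tau)$ is nonsingular, and
$u'\bm M(\tau)u\ge\kappa_{\rm node}^2|u|_2^2$ whenever $|u|_0\le\bar s$,
where $\kappa_{\rm node}>0$.

\noindent(ii) With suprema over $i\le n$, $j\in H_A$, $l\le p$ and
$\tau\in\mathbb T$,
\[
 \sup E|X_i^{(l)}\upsilon_i^{(j)}(\tau)|^2\le C,\qquad
 E\sup|X_i^{(l)}\upsilon_i^{(j)}(\tau)|\le C/b_n .
\]
\end{assm}

\begin{lem}\label{lem:node}
Let Assumptions~\ref{as:basic}--\ref{as:node} hold and let $A_{\rm node}$
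be large enough. Then $\sup_{\tau\in\mathbb T}|w(\tau)|_1\lesssim L$. With
probability tending to one, for all $\tau\in\mathbb T$,
\[
 |\wh w(\tau)|_1\lesssim L,\qquad
 |\wh{\bm\Sigma}(\tau)\wh w(\tau)-g|_\infty\lesssim Lb_n .
\]
\end{lem}

These are the only bounds on the nodewise Lasso that we need. In
particular, we never bound the rows of $\wh{\bm\Theta}-\bm\Theta$.

\subsection{Uniform Inference}

The sandwich variance of the contrast and its estimator are
\[
 \sigma^2(\tau)=\Ebar\{w(\tau)'\bX_i(\tau)U_i\}^2,\qquad
 \wh\sigma^2=\|\wh\xi(\wh\tau)\wh U\|_n^2,
\]
where the expectation is taken at a fixed $\tau$. \citet{ly2024} denote
them by $g'\mathcal V(\tau)g$ and $g'\wh{\mathcal V}_n(\wh\tau)g$.

\begin{assm}\label{as:inf}
(i) $\max_{i,j}E|X_i^{(j)}U_i|^4\le C$ and
$E\max_{i,j}|X_i^{(j)}U_i|^2\le C/b_n$.

\noindent(ii) $\epsilon_n(L+\sqrt{\ell_n}+\log n)\to0$.

\noindent(iii) $\sigma^2(t)\ge c_{\mathcal V}>0$, and
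$\max_{i,j}E[(X_i^{(j)})^2\mid Q_i=q]\le C$ for all $q\in[0,1]$ within a
fixed positive distance of $t$.
\end{assm}

The three terms in part (ii) pay, in order, for variance estimation,
regularization bias and selection of the threshold. The next lemma is the
mean-square comparison described in the introduction.

\begin{lem}\label{lem:compare}
Add Assumption~\ref{as:inf} to the conditions of Lemma~\ref{lem:node}, and
let $\eta=C_0s_0b_n$ for a fixed $C_0\ge1$. With probability tending to
one, for all $\tau\in\mathbb T$ with $|\tau-t|\le\eta$,
\[
 \|\wh\xi(\tau)-\xi\|_n+\bigl|\,\|\wh\xi(\tau)U\|_n-\sigma(t)\bigr|
 +|\sigma(\tau)-\sigma(t)|\lesssim\sqrt{\epsilon_n},
\]
with a constant that may depend on $C_0$.
\end{lem}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:basic}--\ref{as:inf} hold, and let $A$ and
$A_{\rm node}$ be large enough. Then, with $\Phi$ the standard normal
distribution function,
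\begin{equation}\label{clt}
 \sup_{P\in\mathcal P_n}\sup_{x\in\mathbb R}
 \left|P\left\{\frac{\sqrt n\,g'(\widetilde a-\alpha_0)}{\wh\sigma}
 \le x\right\}-\Phi(x)\right|\longrightarrow0 .
\end{equation}
Moreover, for every $x>0$,
\begin{equation}\label{var}
 \sup_{P\in\mathcal P_n}P\bigl\{|\wh\sigma^2-\sigma^2(t)|
 +|\wh\sigma^2-\sigma^2(\wh\tau)|>x\bigr\}\longrightarrow0 .
\end{equation}
\end{thm}

\begin{cor}\label{cor:ci}
Let the conditions of Theorem~\ref{thm:main} hold with $g=e_j$, and fix
$\zeta\in(0,1)$. Uniformly over $\mathcal P_n$, the interval
$\widetilde a^{(j)}\pm\Phi^{-1}(1-\zeta/2)\wh\sigma/\sqrt n$ covers
$\alpha_0^{(j)}$ with probability tending to $1-\zeta$ and has length
$O_P(n^{-1/2})$.
\end{cor}

\begin{rem}\label{rem:full}
Theorem~\ref{thm:main} and Corollary~\ref{cor:ci} contain Theorems~3 and~4
of \citet{ly2024}. The estimator is the same, and their Assumptions 1--7,
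which we call LY1--LY7, imply ours as follows.

Assumption~\ref{as:basic} follows from LY1 and Jensen's inequality. Their
radii $c_\alpha^{(0)}$ and $\eta^\ast$ are ours with the number $6$ in
$B_n$ enlarged, so their neighborhoods contain ours.
Assumption~\ref{as:ident}(i) then follows from LY3, and part (ii) follows
by adding the bounds in LY4 and LY5 at radius $|\tau-\tau_0|\vee b_n^2$.
Assumption~\ref{as:re} follows from LY2, with the $c_0$ of their Theorems~1
and~2, because $|v_J|_1\le\sqrt{s_0}|v_J|_2$. Assumption~\ref{as:node}
follows from LY2(i) and LY6, since their nodewise cones contain all
$\bar s$-sparse vectors. Assumptions~\ref{as:inf}(i) and (iii) follow from
LY7(i) and (iii) and the Cauchy--Schwarz inequality.

Finally, LY7(ii) requires
$R_n:=h^{3/2}s_0^2\bar s^2\ell_n/\sqrt n\to0$. Both $\epsilon_nL$ and
$\epsilon_n\sqrt{\ell_n}$ are at most $R_n$. Also
$(\sqrt n\,\epsilon_n)^{3/2}\le\sqrt n\,R_n$, so $\epsilon_n=o(n^{-1/6})$
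and $\epsilon_n\log n\to0$. This gives Assumption~\ref{as:inf}(ii).
\end{rem}

\begin{rem}
Several of their conditions are not used. These include the upper
eigenvalue bounds, the continuity of the conditional moments, the
sixth-order envelope conditions, and $s_0|\delta_0|_1b_n\to0$. When $h$ and
$\bar s$ are bounded and $p$ is polynomial in $n$, LY7(ii) reads
$s_0=o(n^{1/4}/\log^{1/2}n)$, whereas Assumption~\ref{as:inf}(ii) reads
$s_0=o(n^{1/2}/\log^{3/2}n)$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Inference after estimating a threshold can be treated as selection among
finitely many weight vectors that are fixed given the design. The selection
costs a logarithm, so a coarse mean-square bound on the weights suffices.
This yields the main theorem of \citet{ly2024} by one argument for both
model classes and under weaker conditions. Their threshold-effect test and
their time-series extension are separate results and are not treated here.
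The conditioning step uses independence across observations and would need
a substitute for dependent data.

\begin{thebibliography}{99}

\bibitem[Bai(1994)]{bai1994}
Bai, J. (1994). Least squares estimation of a shift in linear processes.
\emph{Journal of Time Series Analysis} 15, 453--472.

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis
of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[Boucheron et~al.(2013)]{blm2013}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Caner and Kock(2018)]{caner2018}
Caner, M. and A. B. Kock (2018). Asymptotically honest confidence regions
for high dimensional parameters by the desparsified conservative Lasso.
\emph{Journal of Econometrics} 203, 143--168.

\bibitem[Chernozhukov et~al.(2015)]{cck2015}
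Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and
anti-concentration bounds for maxima of Gaussian random vectors.
\emph{Probability Theory and Related Fields} 162, 47--70.

\bibitem[Chernozhukov et~al.(2022)]{cns2022}
Chernozhukov, V., W. K. Newey, and R. Singh (2022). Debiased machine
learning of global and local parameters using regularized Riesz
representers. \emph{Econometrics Journal} 25, 576--601.

\bibitem[Cho et~al.(2024)]{cho2024}
Cho, H., T. Kley, and H. Li (2024). Detection and inference of changes in
high-dimensional linear regression with non-sparse structures.
arXiv:2402.06915.

\bibitem[H\'ajek and R\'enyi(1955)]{hr1955}
H\'ajek, J. and A. R\'enyi (1955). Generalization of an inequality of
Kolmogorov. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6,
281--283.

\bibitem[Hansen(2000)]{hansen2000}
Hansen, B. E. (2000). Sample splitting and threshold estimation.
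\emph{Econometrica} 68, 575--603.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis
testing for high-dimensional regression. \emph{Journal of Machine Learning
Research} 15, 2869--2909.

\bibitem[Ledoux and Talagrand(1991)]{lt1991}
Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}.
Springer.

\bibitem[Lee et~al.(2016)]{lee2016}
Lee, S., M. H. Seo, and Y. Shin (2016). The lasso for high dimensional
regression with a possible change point. \emph{Journal of the Royal
Statistical Society, Series B} 78, 193--210.

\bibitem[Li and Yan(2024)]{ly2024}
Li, J. and H. Yan (2024). Inference for high-dimensional regression with a
possible threshold. arXiv:2404.08105. Numbering refers to the version with
this title.

\bibitem[van~de Geer(2019)]{geer2019}
van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso.
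\emph{Electronic Journal of Statistics} 13, 2970--3008.

\bibitem[van~de Geer et~al.(2014)]{geer2014}
van de Geer, S., P. B\"uhlmann, Y. Ritov, and R. Dezeure (2014). On
asymptotically optimal confidence regions and tests for high-dimensional
models. \emph{Annals of Statistics} 42, 1166--1202.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low
dimensional parameters in high dimensional linear models. \emph{Journal of
the Royal Statistical Society, Series B} 76, 217--242.

\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{S\arabic{section}}

Section~\ref{app:aux} constructs one event of high probability, and
Section~\ref{app:main} proves the results in the text. We argue along an
arbitrary sequence of distributions, one from each $\mathcal P_n$, which
gives uniformity. By Assumption~\ref{as:basic}, conditionally on
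$\mathcal D$ the errors are independent and centered, with variances at
most $C_U$.

\section{Auxiliary Lemmas}\label{app:aux}

We use two classical inequalities. Let $\zeta_1,\ldots,\zeta_n$ be
independent and centered, with partial sums $S_k$, and let $x>0$. If
$|\zeta_i|\le b$ and $\sum_iE\zeta_i^2\le V$, Bernstein's inequality
\citep[Theorem~2.10]{blm2013} gives
\begin{equation}\label{bernstein}
 P\{|S_n|>\sqrt{2Vx}+bx/3\}\le2e^{-x}.
\end{equation}
If $0<a_1\le\cdots\le a_n$, the inequality of \citet{hr1955} gives
\begin{equation}\label{hr}
 P\Bigl\{\max_k|S_k|/a_k>x\Bigr\}\le x^{-2}\sum_kE\zeta_k^2/a_k^2 .
\end{equation}

The first lemma is a tail version of Lemma~8 of \citet{cck2015}. Its proof
is a standard truncation; compare \citet[Chapter~6]{lt1991}.

\begin{slem}\label{lem:max}
Let $Z_1,\ldots,Z_n$ be independent vectors in $\mathbb R^N$ with
$\max_k\sum_iE(Z_i^{(k)})^2\le V$ and $E\max_i|Z_i|_\infty\le m$. For
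$x>0$, with probability at least $1-2Ne^{-x}-1/x$,
\[
 \Bigl|\sum_i(Z_i-EZ_i)\Bigr|_\infty\le\sqrt{2Vx}+6mx .
\]
\end{slem}

\begin{proof}
Assume $m>0$ and put $z_i=|Z_i|_\infty$, so that
$P(\max_iz_i\le2m)\ge1/2$. The sum
$\sum_iz_i\ind\{z_i>2m\}\ind\{\max_{l\ne i}z_l\le2m\}$ has at most one
nonzero term and is therefore at most $\max_iz_i$. Taking expectations and
using independence gives $\sum_iEz_i\ind\{z_i>2m\}\le2m$. By Markov's
inequality, the centered sum of the vectors $Z_i\ind\{z_i>2m\}$ has sup
norm above $4mx$ with probability at most $1/x$. Apply \eqref{bernstein}
with $b=4m$ to each coordinate of the centered sum of the vectors
$Z_i\ind\{z_i\le2m\}$.
\end{proof}

Let the deterministic grid $\mathbb G$ consist of $t$, the endpoints of
$\mathbb T$ and $\mathbb S$, and the multiples of $n^{-3}$ in $\mathbb T$.
Let $t^+=\min\{\tau\in\mathbb T_n:\tau\ge t\}$. No $Q_i$ lies in $[t,t^+)$,
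so $\bX(t^+)=\bX(t)$.

\begin{slem}\label{lem:event}
Under Assumption~\ref{as:basic} there is a constant $K$, not depending on
$A$ or $A_{\rm node}$, such that the following hold with probability
tending to one.

\noindent(a) For every $\tau\in\mathbb T$ there is $\bar\tau\in\mathbb G$
with $\bX(\bar\tau)=\bX(\tau)$ and $|\bar\tau-\tau|\le n^{-3}$, and with
$\bar\tau\in\mathbb S$ if $\tau\in\mathbb S$. Also $t^+-t\le b_n^2$.

\noindent(b) For all $\tau,\tau'\in\mathbb G$, the entries of
$P_n\bX_i(\tau)U_i$ and $(P_n-\Ebar)\bX_i(\tau)\bX_i(\tau')'$ are at most
$Kb_n$ in absolute value. Under Assumption~\ref{as:node}, so are those of
$\{\wh{\bm M}(\tau)-\bm M(\tau)\}\gamma_j(\tau)$, $j\in H_A$, and of its
upper-regime version. Under Assumption~\ref{as:inf}(i), so are those of
$(P_n-\Ebar)\bX_i(\tau)\bX_i(\tau')'U_i^2$.

\noindent(c) For all $\tau\in\mathbb T$,
$|P_nr_i(\tau)U_i|\le\ell_n^{-1/4}\{\|r(\tau)\|_n^2+b_n^2\}$.
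\end{slem}

\begin{proof}
(a) With probability at least $1-1/n$, no two of the $Q_i$ are within
$n^{-3}$ of each other. If $\tau\notin\mathbb G$, at most one $Q_i$ then
lies between the two grid neighbors of $\tau$, so one of these neighbors
splits the sample as $\tau$ does. Both neighbors lie in $\mathbb S$ if
$\tau$ does. If $t^+-t>b_n^2$, then $[t,t+b_n^2]$ lies in $\mathbb T$ and
contains no $Q_i$. This has probability at most
$(1-b_n^2)^n\le e^{-\ell_n}$.

(b) Each entry is a centered average of independent variables; for the
nodewise terms, note that
$\wh{\bm M}(\tau)\gamma_j(\tau)=P_nX_i\upsilon_i^{(j)}(\tau)$. There are
$N\lesssim p^2n^6$ entries. The assumptions allow $V=Cn$ and $m=C/b_n$ in
Lemma~\ref{lem:max}, with $C$ free of the tuning constants. Take
$x=7\ell_n$ and use $\ell_n/(nb_n)=b_n$.

(c) Condition on $\mathcal D$, and relabel the observations on one side of
$t$ in order of distance from $t$. For $\tau$ on that side there is
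$k\ge0$ with
\[
 \Bigl|\sum_ir_i(\tau)U_i\Bigr|=\Bigl|\sum_{i\le k}X_i'\delta_0U_i\Bigr|,
 \qquad
 n\{\|r(\tau)\|_n^2+b_n^2\}=a_k:=\ell_n+\sum_{i\le k}(X_i'\delta_0)^2 .
\]
The $k$th summand has conditional variance at most $C_U(a_k-a_{k-1})$, and
\[
 \sum_{k\ge1}\frac{a_k-a_{k-1}}{a_k^2}
 \le\sum_{k\ge1}\Bigl(\frac1{a_{k-1}}-\frac1{a_k}\Bigr)\le\frac1{\ell_n}.
\]
By \eqref{hr} on each side of $t$, (c) fails with probability at most
$2C_U\ell_n^{-1/2}$.
\end{proof}

\section{Proofs of Main Results}\label{app:main}

The proofs of Theorem~\ref{thm:rates} and Lemmas~\ref{lem:node}
and~\ref{lem:compare} are deterministic. They take place, for large $n$, on
the event of Lemma~\ref{lem:event} and Assumption~\ref{as:ident}.

\subsection{Proof for Section~\ref{sec:lasso}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Take $A$ so large that $Kb_n\le\mu_1\lambda_n$ and
$4Kb_n\le\mu\underline D\lambda_n$. By Lemma~\ref{lem:event}(a) and (b),
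for every $\tau\in\mathbb T$ the diagonal of $\bm D(\tau)$ lies in
$[\underline D,\overline D]$ and $|\bX(\tau)'U/n|_\infty\le Kb_n$. Let $J$
be the support of $\alpha_0$, and write $v=\wh\alpha-\alpha_0$,
$\wh{\bm D}=\bm D(\wh\tau)$ and $r=r(\wh\tau)$.

Compare the criterion \eqref{lasso} at $(\wh\alpha,\wh\tau)$ and at
$(\alpha_0,t^+)$. Using \eqref{fit} and the bounds
\[
 2|U'\bX(\wh\tau)v|/n\le\mu\lambda_n|\wh{\bm D}v|_1,\qquad
 |\wh{\bm D}\alpha_0|_1-|\wh{\bm D}\wh\alpha|_1
 \le2|\wh{\bm D}v_J|_1-|\wh{\bm D}v|_1,
\]
we obtain
\begin{equation}\label{basic}
 W:=\|\wh f-f_0\|_n^2+(1-\mu)\lambda_n|\wh{\bm D}v|_1
 \le2\lambda_n|\wh{\bm D}v_J|_1+R,
\end{equation}
where
\[
 R=2P_nr_iU_i
 +\lambda_n\bigl(|\bm D(t)\alpha_0|_1-|\wh{\bm D}\alpha_0|_1\bigr)
 +\rho_n\bigl(|t^+-\tau_\ast|-|\wh\tau-\tau_\ast|\bigr).
\]
We claim that
\begin{equation}\label{claim}
 \wh\tau\in\mathbb S,\qquad \|r\|_n^2\lesssim W+b_n^2,\qquad
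 R\le(W+b_n^2)/6 .
\end{equation}

\emph{Case I: $\delta_0=0$.} Here $\mathbb S=\mathbb T$, $r=0$,
$t^+=\tau_\ast$ and $R=-\rho_n|\wh\tau-\tau_\ast|$, so \eqref{claim} holds.

\emph{Case II: $\delta_0\ne0$.} Since $|v_J|_1\le2C_1s_0$, we have
$2\lambda_n|\wh{\bm D}v_J|_1\le4C_1\overline Ds_0\lambda_n$. The first two
terms of $R$ are at most $4Kb_n|\alpha_0|_1$ and
$\lambda_n\overline D|\alpha_0|_1$, hence at most
$C_1\overline Ds_0\lambda_n$ each. The third is at most $\rho_n(t_1-t_0)$.
Thus $W\le B_n$ and $|v|_1\le c_\alpha$, and Assumption~\ref{as:ident}(i)
gives
\begin{equation}\label{margin}
 d:=|\wh\tau-\tau_0|\vee b_n^2
 \le b_n^2+\frac{\|\wh f-f_0\|_n^2+C_I\lambda_n|v|_1}{C_4}
 \lesssim W+b_n^2 .
\end{equation}
The middle expression is at most $\eta^\ast$, so $\wh\tau\in\mathbb S$.
Assumption~\ref{as:ident}(ii) now yields
\begin{equation}\label{local}
 \|r\|_n^2\le C_5d,\qquad |\bX(\wh\tau)'r/n|_\infty\le C_5d,\qquad
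 \|\wh{\bm D}-\bm D(t)\|_\infty\le\frac{C_5d}{2\underline D},
\end{equation}
where the second bound uses $|xy|\le x^2+y^2$ and the third uses
$|x-y|=|x^2-y^2|/(x+y)$. Together with Lemma~\ref{lem:event}(c) and
$|t^+-\wh\tau|\le2d$, this gives
$R\lesssim(\ell_n^{-1/4}+s_0\lambda_n+\rho_n)d$. The factor multiplying $d$
tends to zero, so \eqref{claim} follows from \eqref{margin}.

\emph{Both cases.} We show that $W\lesssim s_0b_n^2$, and may assume
$W>b_n^2$. Then $R\le W/3$, so \eqref{basic} gives
$W\le3\lambda_n|\wh{\bm D}v_J|_1$. In particular,
\[
 |v_{J^c}|_1\le\frac{2+\mu}{1-\mu}\,\frac{\overline D}{\underline D}
 \,|v_J|_1\le c_0|v_J|_1 .
\]
Round $\wh\tau$ to $\bar\tau\in\mathbb G\cap\mathbb S$. By
Assumption~\ref{as:re} and Lemma~\ref{lem:event}(b),
\[
 |v|_1^2\lesssim s_0|v_J|_2^2\lesssim s_0\,v'\bm\Sigma(\bar\tau)v
 \le s_0\|\bX(\wh\tau)v\|_n^2+Ks_0b_n|v|_1^2 .
\]
The last term can be absorbed because $s_0b_n\to0$. By \eqref{fit} and
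\eqref{claim}, $\|\bX(\wh\tau)v\|_n^2\lesssim W$. Hence
$W^2\lesssim b_n^2|v|_1^2\lesssim s_0b_n^2W$, as required.

This proves the prediction and coefficient bounds. In Case~I, $r=0$ and
\eqref{basic} gives
$\rho_n|\wh\tau-\tau_\ast|\le2\lambda_n|\wh{\bm D}v_J|_1\lesssim s_0b_n^2$.
In Case~II, the remaining two bounds follow from \eqref{margin} and
\eqref{local}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}}

Put $u_A=\wh{\bm A}'g_2$ and $u_B=\wh{\bm B}'(g_1-g_2)$, suppressing
$\tau$. Block multiplication gives
\begin{equation}\label{block}
\begin{gathered}
 \wh w=\begin{pmatrix}u_B\\u_A-u_B\end{pmatrix},\qquad
 \wh{\bm\Sigma}\wh w=\begin{pmatrix}\wh{\bm M}u_A+\wh{\bm N}u_B\\
 \wh{\bm M}u_A\end{pmatrix},\\
 \wh\xi_i=X_i'u_A\ind\{Q_i<\tau\}+X_i'u_B\ind\{Q_i\ge\tau\}.
\end{gathered}
\end{equation}
The loss in \eqref{node} is strictly convex in the residual vector, so all
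minimizers have the same residuals and the same penalty. By \eqref{block}
they give the same $\wh\xi(\tau)$, and hence the same $g'\widetilde a$ and
$\wh\sigma$. We may therefore use the minimizers of least Euclidean norm,
which makes $\wh w(\tau)$ a function of $\bX(\tau)$ alone.

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Row $j$ of $\bm\Theta$ is $(B_j',-B_j')$ and row $p+j$ is
$(-B_j',A_j'+B_j')$, where $A_j'$ and $B_j'$ are the rows of $\bm A$ and
$\bm B$. Hence $|A_j|_0\le\bar s$ for $j\in H_A$ and $|B_j|_0\le\bar s$ for
$j\in H_B$. We treat $j\in H_A$; the upper regime is identical.

Write $\gamma=\gamma_j(\tau)$ and $z^2=1/\bm A_{jj}$, so that
$\bm M\gamma=z^2e_j$. Then $\gamma$ minimizes $u'\bm Mu$ subject to
$u^{(j)}=1$, and
\begin{equation}\label{pop}
 \kappa_{\rm node}^2\le\kappa_{\rm node}^2|\gamma|_2^2
 \le\gamma'\bm M\gamma=z^2\le\bm M_{jj}\le C_2^{1/2}.
\end{equation}
Thus $|\gamma|_1\lesssim\sqrt{\bar s}$ and
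$|A_j|_1=|\gamma|_1/z^2\lesssim\sqrt{\bar s}$ for all $\tau\in\mathbb T$.

For the sample bounds we may take $\tau\in\mathbb G$, by
Lemma~\ref{lem:event}(a). Write $\wh\gamma=\wh\gamma_j(\tau)$. The $j$th
entry of $\wh\gamma-\gamma$ is zero, so $(\wh\gamma-\gamma)'\bm M\gamma=0$.
Convexity and Lemma~\ref{lem:event}(b) give
\begin{equation}\label{convex}
 \wh\gamma'\wh{\bm M}\wh\gamma-\gamma'\wh{\bm M}\gamma
 \ge2(\wh\gamma-\gamma)'(\wh{\bm M}-\bm M)\gamma
 \ge-2Kb_n|\wh\gamma-\gamma|_1 .
\end{equation}
The weights $\wh{\bm M}_{ll}^{1/2}$ lie in $[\kappa_{\rm node}/2,C]$. If
$A_{\rm node}\ge8K/\kappa_{\rm node}$, then \eqref{convex} and the
optimality of $\wh\gamma$ imply
\[
 \pen(\wh\gamma)-\pen(\gamma)\le2Kb_n|\wh\gamma-\gamma|_1
 \le\tfrac12\{\pen(\wh\gamma)+\pen(\gamma)\}.
\]
So $\pen(\wh\gamma)\le3\pen(\gamma)$ and
$|\wh\gamma|_1\lesssim\sqrt{\bar s}$. Since
$\gamma'\wh{\bm M}\gamma\ge z^2-Kb_n|\gamma|_1$, a second use of
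\eqref{convex} gives
\[
 \wh z_j^2\ge\wh\gamma'\wh{\bm M}\wh\gamma\ge z^2-C\sqrt{\bar s}\,b_n
 \ge\kappa_{\rm node}^2/2 .
\]
The first-order conditions for \eqref{node} say that, for $l\ne j$,
$(\wh{\bm M}\wh\gamma)^{(l)}$ equals
$-\frac12\lambda_{\rm node}\wh{\bm M}_{ll}^{1/2}$ times a subgradient of
$|\cdot|$ at $\wh\gamma^{(l)}$. Multiplying by $\wh\gamma^{(l)}$ and
summing shows that $(\wh{\bm M}\wh\gamma)^{(j)}=\wh z_j^2$. Therefore
$\wh A_j=\wh\gamma/\wh z_j^2$ satisfies
\[
 |\wh A_j|_1\lesssim\sqrt{\bar s},\qquad
 |\wh{\bm M}\wh A_j-e_j|_\infty\lesssim b_n .
\]
The vectors $g_2$ and $g_1-g_2$ are supported on $H_A$ and $H_B$ and have
$\ell_1$ norm at most $\sqrt h$. The lemma follows from \eqref{block} and
its population version.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $w=w(t)$ and $\Omega_k=\Ebar\bX_i(t)\bX_i(t)'U_i^k$ for
$k\in\{0,2\}$. Then $\Omega_0w=g$, $w'\Omega_2w=\sigma^2(t)$, and
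$C_U\Omega_0-\Omega_2$ is positive semidefinite. Moving a threshold within
$2\eta$ of $t$ affects only observations with $|Q_i-t|\le2\eta$. So
Assumptions~\ref{as:basic}(ii), (iv) and~\ref{as:inf}(iii) give
\begin{equation}\label{freeze}
 \|\Ebar\bX_i(\tau)\bX_i(\tau')'U_i^k-\Omega_k\|_\infty\lesssim\eta
 \qquad\text{if }|\tau-t|\vee|\tau'-t|\le2\eta .
\end{equation}
For $\tau,\tau'\in\mathbb G$ the same holds with $P_n$ in place of $\Ebar$,
by Lemma~\ref{lem:event}(b). When dealing with $\wh w(\tau)$ and
$\wh\xi(\tau)$ we may round, and so assume that $\tau\in\mathbb G$ and
$|\tau-t|\le2\eta$.

Let $u$ be either $\wh w(\tau)$ or $w(\tau)$. By Lemma~\ref{lem:node},
$\bm\Sigma(\tau)w(\tau)=g$ and \eqref{freeze}, we have $|u|_1\lesssim L$
and $|\Omega_0u-g|_\infty\lesssim L\eta$. H\"older's inequality gives
\begin{equation}\label{holder}
 (u-w)'\Omega_0(u-w)=(u-w)'(\Omega_0u-g)\lesssim L^2\eta
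 \lesssim\epsilon_n .
\end{equation}
The same bound holds with $\Omega_2$ on the left. By the triangle
inequality for the seminorm defined by $\Omega_2$,
\begin{equation}\label{seminorm}
 |(u'\Omega_2u)^{1/2}-\sigma(t)|\lesssim\sqrt{\epsilon_n}.
\end{equation}
Now expand the three squares below as bilinear forms, and replace each
matrix by $\Omega_0$ or $\Omega_2$. By \eqref{freeze}, each replacement
costs $O(L^2\eta)$, so
\begin{align*}
 \|\wh\xi(\tau)-\xi\|_n^2
 &=\{\wh w(\tau)-w\}'\Omega_0\{\wh w(\tau)-w\}+O(\epsilon_n),\\
 \|\wh\xi(\tau)U\|_n^2&=\wh w(\tau)'\Omega_2\wh w(\tau)+O(\epsilon_n),\\
 \sigma^2(\tau)&=w(\tau)'\Omega_2w(\tau)+O(\epsilon_n).
\end{align*}
Conclude by \eqref{holder}, \eqref{seminorm} and
$|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:rates}, we can fix $C_0$ so that $\wh\tau$ belongs to
$\mathbb T_n^\eta=\{\tau\in\mathbb T_n:|\tau-t|\le\eta\}$, where
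$\eta=C_0s_0b_n$, with probability tending to one.

\emph{Step 1: the bias.} Write $\wh w=\wh w(\wh\tau)$. By \eqref{fit} and
\eqref{debias},
\[
 g'(\widetilde a-\alpha_0)=P_n\wh\xi_i(\wh\tau)U_i
 -\{\wh{\bm\Sigma}(\wh\tau)\wh w-g\}'(\wh\alpha-\alpha_0)
 -\wh w'\bX(\wh\tau)'r(\wh\tau)/n .
\]
By Theorem~\ref{thm:rates} and Lemma~\ref{lem:node}, the last two terms are
$O_P(Ls_0b_n^2)$. They are $o_P(n^{-1/2})$ because
$\sqrt n\,Ls_0b_n^2\le\epsilon_n\sqrt{\ell_n}\to0$.

\emph{Step 2: the selected threshold.} The set $\mathbb T_n^\eta$ has at
most $n+2$ points. This set and the vectors $\wh\xi(\tau)-\xi$ are
functions of $\mathcal D$. Conditionally on $\mathcal D$, apply
Lemma~\ref{lem:max} with $x=2\log n$ to the vectors
$Z_i=(\{\wh\xi_i(\tau)-\xi_i\}U_i)_{\tau\in\mathbb T_n^\eta}$. With maxima
over $\tau\in\mathbb T_n^\eta$, we may take
\begin{align*}
 V&=C_Un\max_\tau\|\wh\xi(\tau)-\xi\|_n^2=O_P(n\epsilon_n),\\
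 m&=\max_\tau\{|\wh w(\tau)|_1+|w(t)|_1\}\,
 E\Bigl[\max_{i,j}|X_i^{(j)}U_i|\Bigm|\mathcal D\Bigr]=O_P(Lb_n^{-1/2}),
\end{align*}
where the orders come from Lemmas~\ref{lem:node} and~\ref{lem:compare} and
Assumption~\ref{as:inf}(i). The conditional failure probability is at most
$2(n+2)n^{-2}+1/(2\log n)$. Hence
\[
 \max_{\tau\in\mathbb T_n^\eta}
 \bigl|\sqrt n\,P_n\{\wh\xi_i(\tau)-\xi_i\}U_i\bigr|
 =O_P\Bigl(\sqrt{\epsilon_n\log n}+\frac{L\log n}{\sqrt{nb_n}}\Bigr)
 =o_P(1),
\]
since $L^2\log^2n/(nb_n)=L^2b_n\log^2n/\ell_n\le\epsilon_n\log n\to0$.
Combining this with Step~1 gives
\begin{equation}\label{linear}
 \sqrt n\,g'(\widetilde a-\alpha_0)=n^{-1/2}\sum_i\xi_iU_i+o_P(1).
\end{equation}

\emph{Step 3: the variance.} Lemma~\ref{lem:node} and
Assumption~\ref{as:basic}(v) give
$\max_i|\wh\xi_i(\wh\tau)|=O_P(Lb_n^{-1/2})$. Since $\wh U-U=f_0-\wh f$,
Theorem~\ref{thm:rates} implies
\[
 \bigl|\wh\sigma-\|\wh\xi(\wh\tau)U\|_n\bigr|
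 \le\max_i|\wh\xi_i(\wh\tau)|\,\|\wh f-f_0\|_n=O_P(\sqrt{\epsilon_n}).
\]
By Lemma~\ref{lem:compare}, both $\wh\sigma$ and $\sigma(\wh\tau)$
therefore equal $\sigma(t)+O_P(\sqrt{\epsilon_n})$. Moreover,
\begin{equation}\label{sigma}
 c_{\mathcal V}\le\sigma^2(t)\le C_U\,w(t)'\bm\Sigma(t)w(t)
 =C_U\,g'w(t)\lesssim L .
\end{equation}
So $\wh\sigma^2$ and $\sigma^2(\wh\tau)$ both equal
$\sigma^2(t)+O_P(\sqrt{L\epsilon_n})$. This proves \eqref{var}, and also
$\wh\sigma/\sigma(t)\to_P1$.

\emph{Step 4: the limit.} The variables $\xi_iU_i=w(t)'\bX_i(t)U_i$ are
independent and centered, with average variance
$\sigma^2(t)\ge c_{\mathcal V}$. Minkowski's inequality and
Assumption~\ref{as:inf}(i) give $E(\xi_iU_i)^4\lesssim L^4$. The Lyapunov
ratio is thus $O(L^4/n)=O(\epsilon_n^2)=o(1)$. By \eqref{linear}, Step~3
and Slutsky's lemma, the studentized statistic converges in distribution to
$N(0,1)$. Since $\Phi$ is continuous, the distribution functions converge
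uniformly in $x$, which is \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Coverage follows from \eqref{clt}. For $g=e_j$, \eqref{sigma} and
\eqref{pop} give
$\sigma^2(t)\le C_U\bm\Theta_{jj}(t)\le2C_U/\kappa_{\rm node}^2$. By
\eqref{var}, $\wh\sigma=O_P(1)$ uniformly, which bounds the length.
\end{proof}

\end{document}
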